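\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Proof}{\smallskip\noindent\textit{\textbf{Proof:}}\quad}
\newcommand{\Proofof}[1]{\smallskip\noindent\textit{\textbf{Proof of #1:}}\quad}
\newcommand{\QED}{\hfill\ensuremath{\blacksquare}\medskip}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tS}{\tilde{\mathbf S}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Online Row Sampling at Every Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online row sampler gives each row of an $n\times d$ matrix $\bv A$ a permanent weight, usually zero, at the moment the row arrives. Cohen, Musco and Pachocki showed that $\Oh(d\log\kappa/\epsilon^2)$ rows suffice for a spectral approximation with multiplicative error $\epsilon$ and additive error $\delta$, where $\kappa=\epsilon\norm{\bv A}_2^2/\delta$. They proved this optimal for $\epsilon\gtrsim1/\sqrt d$.

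We determine the optimal row count at every accuracy. It is $\Theta(\min\{d/\epsilon^2,\,d^{3/2}/\epsilon\}\log\kappa)$, so the dependence on $1/\epsilon$ is eventually \emph{linear}. If the outer products of the rows lie in a known space of dimension $N\ge d$, then $d^{3/2}$ becomes $\sqrt{Nd}$, which is again optimal. Our algorithm never fails and uses $\Oh(d^2)$ operations per row. It extends to every proper convex cone, giving an online form of Carath\'eodory's theorem. Randomness is essential: deterministic samplers need $\Omega(d\log\kappa/\epsilon^2)$ rows even for $d=2$.

We also settle two relaxations. Preserving each fixed quadratic form takes $\Theta(d\log\kappa/\epsilon)$ rows. If selection is permanent but weights may be revised, then $\Oh(d^2\log(\norm{\bv A}_2^2/\delta))$ rows give no multiplicative error at all, and this is optimal for small $\delta$.
\end{abstract}

\section{Introduction}

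\subsection{Background}

Let $\bv A$ have rows $\bv a_1,\dots,\bv a_n\in\mathbb R^d$. Row sampling looks for weights $w_i\ge0$, most of them zero, such that $\sum_iw_i\bv a_i\bv a_i^T$ is within a factor $1\pm\epsilon$ of $\bv A^T\bv A$ as a quadratic form. The surviving rows can replace $\bv A$ in regression problems. For the incidence matrix of a graph they form a spectral sparsifier.

Two theorems govern the offline problem. Batson, Spielman and Srivastava \cite{BSS} showed that $\Oh(d/\epsilon^2)$ rows suffice. Carath\'eodory's theorem shows that if the matrices $\bv a_i\bv a_i^T$ span a space of dimension $N$, then $N$ rows reproduce $\bv A^T\bv A$ exactly (see \cite{MJF} for algorithmic uses). We always have $N\le d(d+1)/2$, and $N$ can be far smaller. In polynomial regression the rows are $(1,z,\dots,z^{d-1})$ and $N\le2d-1$. For traffic on a fixed network, $N$ is at most the number of links.

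\subsection{Online Row Sampling and the $1/\epsilon^2$ Rate}

Cohen, Musco and Pachocki \cite{CMP} introduced the online model, in which $w_i$ is fixed before $\bv a_{i+1}$ is seen. Their algorithm \textsc{Online-BSS} keeps $\Oh(d\log\kappa/\epsilon^2)$ rows, and so carries the first offline theorem over at the price of a factor $\log\kappa$. Later work treats derandomization and sliding windows \cite{BDM}, random order \cite{GK}, streaming space \cite{CWXZ} and adaptive adversaries \cite{GKPZZ}. All of the online spectral approximations in these papers have size proportional to $1/\epsilon^2$.

The lower bound of \cite{CMP} assumes $\epsilon\ge c/\sqrt d$. That is exactly the range in which Carath\'eodory's theorem does not help. Below it the problem is still far from trivial, since a stream can be much longer than $d^2$. Yet the proof of Carath\'eodory's theorem repeatedly changes old weights, so it gives no online algorithm. Must a sampler that commits to its weights converge at the Monte Carlo rate?

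\subsection{Our Results}

The answer is yes for deterministic samplers and no for randomized ones. Our main result (Theorem~\ref{thm:main}) is that the optimal expected number of rows is
\[
\Theta\Big(\min\Big\{\frac d{\epsilon^2},\ \frac{\sqrt{Nd}}{\epsilon}\Big\}\log\kappa\Big).
\]
The new term is the geometric mean of the two offline bounds. For unstructured rows it improves on \cite{CMP} once $\epsilon\ll1/\sqrt d$. For polynomial regression, or edges arriving from a fixed sparse graph, it gives $\Oh(d\log\kappa/\epsilon)$ rows for every $\epsilon$. The approximation holds with probability one at every time, however long the stream is.

The algorithm needs only a barrier function for the positive semidefinite cone. It therefore also handles summands of any rank, and sums in an arbitrary proper cone (Theorem~\ref{thm:cone}). In dimension $N$, it keeps $\Oh(N\log\kappa/\epsilon)$ terms whatever the cone is.

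Three further results show which features of the model are responsible for its cost.
\begin{itemize}
\item Deterministic samplers, and samplers facing an adaptive adversary, need $\Omega(d\log\kappa/\epsilon^2)$ rows for all $d\ge2$ (Theorem~\ref{thm:det}). So the $1/\epsilon^2$ in the robust algorithms of \cite{BDM,GKPZZ} is necessary.
\item If $\norm{\bv A\bv y}_2^2$ need only be preserved for each fixed $\bv y$ with constant probability, the optimal count is $\Theta(d\log\kappa/\epsilon)$ (Theorem~\ref{thm:each} and Lemma~\ref{lem:counters}). The same algorithm preserves all effective resistances of a simple graph online with $\Oh(d\log^2d/\epsilon)$ edges. Guarantees of this kind were known offline \cite{CGPSSW}, and for streaming sketches that may be revised \cite{DGLLNSW}.
\item If the weights of kept rows may be revised, one can take $\epsilon=0$ (Theorem~\ref{thm:lossless}).
\end{itemize}

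We build on several earlier ideas. The moving barriers come from \cite{BSS,CMP}, and Saunderson \cite{Sau} studied offline sparsification in cones through self-concordant barriers. Holding an error vector in a stationary distribution is a method of online discrepancy theory \cite{LSS,Ade,AT}, which grew out of \cite{ALS}. Our density on matrices is a Jacobi ensemble, a family that Gunes and Naor \cite{GN} used for isoperimetry of the operator norm ball. Our step uses the auxiliary height of slice sampling \cite{Neal03}, and Lemma~\ref{lem:work} adapts the identity behind annealed importance sampling \cite{Jar,Neal01}. The new ingredient is a way to count the moves of a walk that is \emph{not} stationary, by charging them to the growth of a volume.

\section{Overview}

Write $\bv S_t=\sum_{i\le t}\bv a_i\bv a_i^T$ and $\tS_t=\sum_{i\le t}w_i\bv a_i\bv a_i^T$. Row $i$ is \emph{kept} if $w_i>0$. A sampler is \emph{correct at time $t$} if
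\[
(1-\epsilon)\bv S_t-\delta\bv I\preceq\tS_t\preceq(1+\epsilon)\bv S_t+\delta\bv I .
\]
Unless we say otherwise, the stream is fixed in advance, as in \cite{CMP}. Our algorithms ignore zero rows, use exact real arithmetic, and need to know neither $n$ nor $\kappa$. Logarithms are natural.

Given a space $W$ of symmetric matrices, call a stream \emph{admissible} if $\epsilon\norm{\bv A}_2^2\le\kappa\delta$ and every $\bv a_i\bv a_i^T$ lies in $W$. Unstructured rows are the case $\dim W=d(d+1)/2$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $d\le N\le d(d+1)/2$, $0<\epsilon\le1/16$, $\delta>0$ and $\kappa\ge2$. Put
\[
m^*=\min\{d/\epsilon^2,\ \sqrt{Nd}/\epsilon\}\log\kappa .
\]
\begin{enumerate}
\item For every $W$ of dimension at most $N$ there is an online sampler that, on each admissible stream, is almost surely correct at all times and keeps $\Oh(m^*)$ rows in expectation.
\item For some $W$ of dimension at most $N$, every online sampler that is correct at the end of each admissible stream with probability at least $1/2$ keeps $\Omega(m^*)$ rows in expectation on one of them.
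\end{enumerate}
\end{theorem}

We describe the algorithm for a \emph{proper} cone $\cC$, that is, a closed, convex, pointed cone with nonempty interior. Write $\bv x\preceq\bv y$ if $\bv y-\bv x\in\cC$, and fix $\bv h\in\operatorname{int}\cC$. Let $-\phi$ be a $\nu$-logarithmically homogeneous self-concordant barrier for $\cC$. Lemma~\ref{lem:barrier} lists the properties we use. The stream consists of nonzero vectors $\bv v_t\in\cC\cap W$, for a known subspace $W$, with partial sums $\bv s_t$. For row sampling, $\cC$ is the positive semidefinite cone and
\[
\bv v_t=\bv a_t\bv a_t^T,\qquad \bv h=\bv I,\qquad \phi=\log\det,\qquad \nu=d .
\]

Define the barrier $\bv b_t=\frac\delta2\bv h+\epsilon\bv s_t$. For a parameter $\beta\ge1$ and $\bv x\in W$, put
\begin{equation}\label{eq:f}
f_t(\bv x)=\exp\big(\beta\phi(\bv b_t+\bv x)+\beta\phi(\bv b_t-\bv x)\big)
\end{equation}
if both $\bv b_t\pm\bv x$ lie in $\operatorname{int}\cC$, and $f_t(\bv x)=0$ otherwise. The state $\bv x_t$ of the algorithm is the current error plus a random initial offset. Giving $\bv v_t$ weight $w$ moves the state by $(w-1)\bv v_t$.

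In \textsc{Online-BSS} the error is a martingale, and its accumulating variance is the source of the $1/\epsilon^2$. We instead choose moves that preserve the measure $f_t(\bv x)\,d\bv x$. Suppose the state is uniform on a segment of length $\ell$ in direction $\bv v_t$. Discarding $\bv v_t$ shifts this distribution by one unit, which barely changes it. We can undo the change by keeping $\bv v_t$ with probability $2/\ell$. Figure~\ref{fig:alg} gives the rule.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
$w=\textsc{Slice-Step}(f,\bv x,\bv v)$, where $f$ is log-concave and $f(\bv x)>0$.
\begin{enumerate}
\item Draw $u$ uniformly from $(0,f(\bv x))$. Let $(\alpha,\omega)=\{s: f(\bv x+s\bv v)>u\}$ and $\ell=\omega-\alpha$.
\item If $\ell<2$, set $s=0$.
\item Otherwise, if $\alpha\ge-1$, draw $s$ uniformly from $(\alpha,\omega-1)$. Call this step \emph{forced}.
\item Otherwise, with probability $1/(\ell-1)$ draw $s$ uniformly from $(\omega-1,\omega)$, and with the remaining probability set $s=-1$.
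\item Return $w=1+s$.
\end{enumerate}
$\textsc{Slice-BSS}(\epsilon,\delta,N)$, where $N\ge\max\{\nu,\dim W\}$.
\begin{enumerate}
\item Set $\beta=N/\nu$. Draw $\bv x_0\in W$ with density proportional to $f_0$.
\item For $t=1,2,\dots$, output $w_t=\textsc{Slice-Step}(f_t,\bv x_{t-1},\bv v_t)$ and set $\bv x_t=\bv x_{t-1}+(w_t-1)\bv v_t$.
\end{enumerate}
\end{minipage}}
\caption{The sampling algorithm. Since $\alpha<0<\omega$, every weight is nonnegative.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:cone}
Let $\epsilon\in(0,1)$ and $\delta>0$. Almost surely, \textsc{Slice-BSS} satisfies
\[
(1-\epsilon)\bv s_t-\delta\bv h\preceq\sum_{i\le t}w_i\bv v_i\preceq(1+\epsilon)\bv s_t+\delta\bv h\qquad\text{for all }t.
\]
If $\epsilon\bv s_n\preceq\kappa\delta\bv h$, the expected number of nonzero weights is at most
\[
\big(60\sqrt{N\nu}/\epsilon+5N\big)\log(1+2\kappa).
\]
With probability at least $1-4(1+2\kappa)^{-3N}$, the number is at most an absolute constant times this bound.
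\end{theorem}

Every proper cone in $\mathbb R^N$ has a barrier with $\nu=N$ \cite{Hil,Fox}. This gives the following bound, which Lemma~\ref{lem:counters} shows to be tight for the orthant.

\begin{corollary}[Online Carath\'eodory theorem]\label{cor:cara}
For every proper cone in $\mathbb R^N$, the approximation in Theorem~\ref{thm:cone} can be maintained online with at most $65N\log(1+2\kappa)/\epsilon$ terms in expectation.
\end{corollary}

The difficulty in proving Theorem~\ref{thm:cone} is that the barriers move. The density $f_t$ spreads in many directions at once, while the state can move only along $\bv v_t$. Hence $\bv x_t$ need not be distributed according to $f_t$, even approximately. We show that a \emph{reweighted} law of $\bv x_t$ stays below $f_t$, and that the reweighting factor accounts for every kept term. The count is then controlled by $\log(\int f_n/\int f_0)$, which plays the part that the log-determinant plays in \cite{CMP}.

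Section~\ref{sec:analysis} carries this out. Sections~\ref{sec:each} and~\ref{sec:lossless} treat the two relaxations, and Section~\ref{sec:lower} proves the lower bounds.

\section{Analysis of the Sampling Scheme}\label{sec:analysis}

\begin{lemma}[Barrier properties]\label{lem:barrier}
The function $\phi$ is smooth and concave on $\operatorname{int}\cC$, and $\phi(c\bv y)=\phi(\bv y)+\nu\log c$. Let $\bv y\in\operatorname{int}\cC$, let $\bv v\in\cC$ be nonzero, and put $r=D\phi(\bv y)[\bv v]$. Then $r>0$, and for $|s|r\le1/2$ we have $\bv y+s\bv v\in\operatorname{int}\cC$ and
\[
\phi(\bv y+s\bv v)\ge\phi(\bv y)+sr-s^2r^2 .
\]
\end{lemma}
\Proof
For $\log\det$, the eigenvalues of $\bv y^{-1/2}\bv v\bv y^{-1/2}$ are nonnegative and sum to $r$. Apply $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$, to $s$ times each of them.

In general the first sentence is part of the definition, and the rest is standard \cite[Section 5.1]{Nes}. The Hessian norm of a nonzero $\bv v\in\cC$ satisfies $0<\norm{\bv v}_{\bv y}\le r$. If $\tau=|s|\norm{\bv v}_{\bv y}<1$, then $\bv y+s\bv v\in\operatorname{int}\cC$ and $\phi(\bv y+s\bv v)\ge\phi(\bv y)+sr+\tau+\log(1-\tau)$. Finally $\tau+\log(1-\tau)\ge-\tau^2$ for $\tau\le1/2$.
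\QED

In particular $\phi$ is monotone for $\preceq$, so $f_t\ge f_{t-1}$. Each $f_t$ is log-concave, is bounded by $f_t(\bv 0)$, and is positive exactly on a bounded open subset of $W$. So $Z_t=\int_Wf_t$ is positive and finite.

For a call to \textsc{Slice-Step}, let $\bv x'=\bv x+(w-1)\bv v$ and let $F$ indicate that the step is forced. Put $p=1$ if $\ell<2$ and $p=1/(\ell-1)$ otherwise, so that $p\le\min\{1,2/\ell\}$. The next lemma says that the step preserves $f$. It also says that doubling the mass of forced steps increases the density by a factor of at most $1+p$.

\begin{lemma}\label{lem:step}
Let $f$ be one of the $f_t$, or a nondegenerate Gaussian density.
\begin{enumerate}
\item For $z\in\{1,2\}$ and every measurable $g\ge0$,
\[
\int f(\bv x)\,\E\Big[\frac{z^F}{1+(z-1)p}\,g(\bv x')\,\Big|\,\bv x\Big]d\bv x\le\int f(\bv x)g(\bv x)\,d\bv x ,
\]
with equality for $z=1$.
\item Suppose $\bv x$ has density proportional to $f$. Conditioned on the line $\bv x+\mathbb R\bv v$, the probability that $w>0$ is at most $2\sup_sf(\bv x+s\bv v)\big/\int f(\bv x+s\bv v)\,ds$.
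\end{enumerate}
\end{lemma}
\Proof
Under the measure $f(\bv x)d\bv x$, the pair $(\bv x,u)$ has Lebesgue measure on $\{0<u<f(\bv x)\}$. Cut this region into maximal segments parallel to $\bv v$ at constant height $u$. A step stays on its segment, and $\ell$ and $p$ depend only on the segment. By Fubini's theorem it suffices to treat one segment. Identify it with $(0,\ell)$, carrying density $1$.

If $\ell<2$, nothing moves and the multiplier is $1/z$. Suppose $\ell\ge2$. The forced points are those in $(0,1]$, and their unit mass is spread over $(0,\ell-1)$ with density $p$. The points of $(1,\ell)$ that take $s=-1$ cover $(0,\ell-1)$ with density $1-p$. The other points of $(1,\ell)$ have mass $(\ell-1)p=1$ and cover $(\ell-1,\ell)$ uniformly. With the multiplier included, the resulting density is
\[
\frac{zp+1-p}{1+(z-1)p}=1\ \text{ on }(0,\ell-1),\qquad\frac1{1+(z-1)p}\le1\ \text{ on }(\ell-1,\ell).
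\]
This proves part 1. On every segment the mass with $w>0$ is at most $2$. Integrating over the heights above one line proves part 2.
\QED

Let $F_t$ and $p_t$ denote these quantities at step $t$ of \textsc{Slice-BSS}, and define
\[
\rho_t=\frac{f_t(\bv x_{t-1})}{f_{t-1}(\bv x_{t-1})}\ge1 .
\]

\begin{lemma}\label{lem:work}
For $z\in\{1,2\}$, the product $\displaystyle\Pi_t=\prod_{i\le t}\frac{\rho_i\,z^{F_i}}{1+(z-1)p_i}$ satisfies $\E\,\Pi_n\le Z_n/Z_0$.
\end{lemma}
\Proof
We show by induction that $\E[\Pi_t\,g(\bv x_t)]\le Z_0^{-1}\int f_tg$ for all measurable $g\ge0$. For $t=0$ this is the choice of $\bv x_0$. For $t\ge1$, let $\bar g(\bv x)$ be the conditional expectation in Lemma~\ref{lem:step}, for the density $f_t$ and direction $\bv v_t$. The stream is fixed, so $\bar g$ and $f_t/f_{t-1}$ are deterministic functions. The induction hypothesis and Lemma~\ref{lem:step} give
\[
\E[\Pi_t\,g(\bv x_t)]=\E\Big[\Pi_{t-1}\frac{f_t(\bv x_{t-1})}{f_{t-1}(\bv x_{t-1})}\,\bar g(\bv x_{t-1})\Big]\le\frac1{Z_0}\int_{\{f_{t-1}>0\}}f_t\,\bar g\le\frac1{Z_0}\int f_t\,g .
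\]
Take $t=n$ and $g=1$.
\QED

We next show that a short slice is likely only when $\rho_t$ is large. This holds at every state, so we need no information about the law of $\bv x_{t-1}$.

\begin{lemma}\label{lem:long}
$\displaystyle\E[p_t\mid\bv x_{t-1}]\le\frac8{\epsilon\sqrt\beta}\log\rho_t$.
\end{lemma}
\Proof
Write $\bv x=\bv x_{t-1}$, $r_\pm=D\phi(\bv b_t\pm\bv x)[\bv v_t]$ and $r=r_++r_-$. Since $\bv b_{t-1}=\bv b_t-\epsilon\bv v_t$, concavity gives $\phi(\bv b_{t-1}\pm\bv x)\le\phi(\bv b_t\pm\bv x)-\epsilon r_\pm$. Hence
\begin{equation}\label{eq:gain}
\log\rho_t\ge\epsilon\beta r .
\end{equation}
By Lemma~\ref{lem:barrier}, for $|s|\le1/(2r)$,
\[
\log f_t(\bv x+s\bv v_t)-\log f_t(\bv x)\ge\beta s(r_+-r_-)-\beta s^2r^2 .
\]
The linear term is nonnegative for one sign of $s$. The variable $\eta=\log(f_t(\bv x)/u)$ is a standard exponential, and the slice contains every $s$ of that sign with $|s|r<\min\{1/2,\sqrt{\eta/\beta}\}$. So $1/\ell\le r(2+\sqrt{\beta/\eta})$. Using $p_t\le2/\ell$, $\E\,\eta^{-1/2}=\sqrt\pi$ and $\beta\ge1$, we obtain
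\[
\E[p_t\mid\bv x]\le2r\big(2+\sqrt{\pi\beta}\big)\le8\sqrt\beta\,r .
\]
Now apply \eqref{eq:gain}.
\QED

\Proofof{Theorem~\ref{thm:cone}}
The state never leaves its slice, so $-\bv b_t\preceq\bv x_t\preceq\bv b_t$ for all $t$. We have $\sum_{i\le t}w_i\bv v_i-\bv s_t=\bv x_t-\bv x_0$ and $\bv b_t+\bv b_0=\epsilon\bv s_t+\delta\bv h$. This proves the approximation.

Put $c=1+2\kappa$, so that $\bv b_n\preceq c\,\bv b_0$. Monotonicity and homogeneity of $\phi$ give $f_n(\bv x)\le c^{2\beta\nu}f_0(\bv x/c)$. Therefore
\[
\log(Z_n/Z_0)\le(2\beta\nu+\dim W)\log c\le3N\log c=:\Lambda .
\]
Let $\theta=8/(\epsilon\sqrt\beta)$. Apply Jensen's inequality to Lemma~\ref{lem:work}. With $z=1$ we get $\E\sum_t\log\rho_t\le\Lambda$, so $\E\sum_tp_t\le\theta\Lambda$ by Lemma~\ref{lem:long}. With $z=2$, using $\rho_t\ge1$ and $\log(1+p_t)\le p_t$, we get
\[
(\log2)\,\E\sum_tF_t\le\Lambda+\E\sum_tp_t\le(1+\theta)\Lambda .
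\]
Let $G_t$ indicate that $w_t>0$ and step $t$ is not forced. Given the past and the height $u$, this has probability at most $p_t$. So the expected number of nonzero weights is
\[
\E\sum_t(F_t+G_t)\le\Big(\frac{1+\theta}{\log2}+\theta\Big)\Lambda\le\Big(\frac{20}{\epsilon\sqrt\beta}+\frac32\Big)\Lambda .
\]
Substituting $\beta=N/\nu$ gives the stated bound.

For the tail bound, Markov's inequality and Lemma~\ref{lem:work} show that each of
\[
\sum_t\log\rho_t\le2\Lambda,\qquad(\log2)\sum_tF_t\le2\Lambda+\sum_tp_t
\]
fails with probability at most $e^{-\Lambda}$. Let $Y_t$ stand for $p_t$ or for $G_t$. A variable $Y\in[0,1]$ has $\E e^Y\le e^{2\E Y}$, and $\rho_t$ is determined before step $t$. Hence $\exp\sum_{i\le t}(Y_i-2\theta\log\rho_i)$ is a supermartingale. So in each case $\sum_tY_t\le2\theta\sum_t\log\rho_t+\Lambda$, except with probability $e^{-\Lambda}$. When all four inequalities hold, $\sum_t(F_t+G_t)=\Oh((1+\theta)\Lambda)$.
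\QED

\Proofof{Theorem~\ref{thm:main} part 1}
If $\epsilon\le\sqrt{d/N}$, then $N\le\sqrt{Nd}/\epsilon\le d/\epsilon^2$, and Theorem~\ref{thm:cone} with $\nu=d$ gives $\Oh(m^*)$ rows. Otherwise $m^*=d\log\kappa/\epsilon^2$, and we run \textsc{Online-BSS}. It is always correct and keeps $\Oh(d\log\kappa/\epsilon^2)$ rows in expectation \cite[Theorem 4.1]{CMP}.
\QED

For row sampling the algorithm is explicit. We have $r_\pm=\bv a_t^T(\bv b_t\pm\bv x_{t-1})^{-1}\bv a_t$, and by the matrix determinant lemma the slice is $\{s:(1+sr_+)(1-sr_-)>e^{-\eta/\beta}\}$. Maintaining the two inverses by rank-one updates costs $\Oh(d^2)$ operations per row.

For a general $W$, initialization takes one sample from a log-concave density. For unstructured rows $\beta=(d+1)/2$, and there is a closed form. Let $\bv G_1,\bv G_2$ be independent standard Wishart matrices with $2d+2$ degrees of freedom, and let $\bv G_1+\bv G_2=\bv T^T\bv T$ be the Cholesky factorization. Then $\bv U=\bv T^{-T}\bv G_1\bv T^{-1}$ has density proportional to $\det(\bv U)^\beta\det(\bv I-\bv U)^\beta$ \cite[Section 3.3]{Mui}, so we can take $\bv x_0=\delta(\bv U-\bv I/2)$.

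\section{Preserving Each Quadratic Form}\label{sec:each}

For $\epsilon\gtrsim1/\sqrt d$, the spectral guarantee of \cite{CMP} is optimal. Even in that range, \textsc{Slice-Step} improves on independent sampling. It can match the spectral error of leverage score sampling while \emph{squaring} the error in any fixed direction.

Fix $\lambda>0$, and put $\bv M_t=\bv S_t+\lambda\bv I$ and $l_t=\bv a_t^T\bv M_t^{-1}\bv a_t$. These are online ridge leverage scores. As in \cite{CMP}, the inequality $l_t\le-\log(1-l_t)=\log(\det\bv M_t/\det\bv M_{t-1})$ gives $\sum_tl_t\le d\log(1+\norm{\bv A}_2^2/\lambda)$.

\begin{theorem}\label{thm:each}
There are absolute constants $c,C>0$ with the following property. For every $\sigma\in(0,1)$ there is an online sampler with $\E w_t=1$ and $\Prb[w_t>0]\le2l_t/\sigma$. For each fixed $t$, unit vector $\bv y$ and $\theta\in(0,1]$, its error $\bv E=\bv M_t^{-1/2}(\tS_t-\bv S_t)\bv M_t^{-1/2}$ satisfies
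\[
\Prb\big[|\bv y^T\bv E\bv y|>\theta\big]\le Ce^{-c\theta^2/\sigma^2},\qquad\Prb\big[\norm{\bv E}_2>\theta\big]\le Cd\,e^{-c\theta^2/\sigma}.
\]
\end{theorem}

Take $\lambda=\delta/\epsilon$, and let $\sigma$ be a small multiple of $\epsilon$. Then $\Oh(d\log\kappa/\epsilon)$ rows in expectation give, for each fixed $\bv y$ and with probability $0.99$,
\begin{equation}\label{eq:each}
|\bv y^T(\tS_n-\bv S_n)\bv y|\le\epsilon\,\bv y^T\bv S_n\bv y+\delta\norm{\bv y}_2^2 .
\end{equation}
The construction thins the stream in stages, as do halving methods based on discrepancy \cite{DM}.

\Proofof{Theorem~\ref{thm:each}}
We use independent levels $j=0,1,2,\dots$ with $\sigma_j=2^{-j}\sigma$. Each level receives a weight $c_t$ for row $t$ and passes a weight $c_t'$ to the level below. Level $0$ outputs $w_t$.

\emph{One level.} Let $\mathcal G_t$ be the Gaussian law on symmetric matrices with density proportional to $\exp(-\norm{\bv M_t^{-1/2}\bv X\bv M_t^{-1/2}}_F^2/2\sigma_j^2)$. Under it, $\tr(\bv Q\bv X)$ has variance $\sigma_j^2\tr(\bv Q\bv M_t\bv Q\bv M_t)$ for symmetric $\bv Q$. The state is a pair $(\bv X,\bv g)$ with $\bv g\in\mathbb R^n$, drawn initially from $\mathcal G_0\otimes\mathcal N(\bv 0,16\bv I)$. At time $t$ the level does two things.
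\begin{enumerate}
\item It adds $\frac{\sigma_j}2(\bv a_t\bv z_t^T+\bv z_t\bv a_t^T)$ to $\bv X$, for a fresh $\bv z_t\sim\mathcal N(\bv 0,\bv M_{t-1}+\bv M_t)$.
\item If $0<c_tl_t\le\sigma_j$, call $t$ \emph{active}. In that case the level runs \textsc{Slice-Step} with the density of $\mathcal G_t\otimes\mathcal N(\bv 0,16\bv I)$ and direction $(c_t\bv a_t\bv a_t^T,\bv e_t)$. It moves the state accordingly and sets $c_t'=wc_t$. Otherwise it sets $c_t'=c_t$.
\end{enumerate}
A row enters with weight $1$ at any level with $\sigma_j<l_t$. All such levels leave it unchanged, so only finitely many levels matter. The sampler is online, since a level can be created when first needed by drawing $\bv X$ from $\mathcal G_t$, and $g_t$ can be drawn at time $t$.

Condition on all levels above $j$, which fixes the $c_t$. Step 1 increases the variance of $\tr(\bv Q\bv X)$ by
\[
\sigma_j^2\,\bv a_t^T\bv Q(\bv M_{t-1}+\bv M_t)\bv Q\bv a_t=\sigma_j^2\big(\tr(\bv Q\bv M_t\bv Q\bv M_t)-\tr(\bv Q\bv M_{t-1}\bv Q\bv M_{t-1})\big).
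\]
So it turns $\mathcal G_{t-1}$ into $\mathcal G_t$. Step 2 preserves the joint law by Lemma~\ref{lem:step}. Let $(\bv X,\bv g)$ be the state after time $t$, and let $(\bv X^\circ,\bv g^\circ)$ be what it would have been under step 1 alone. Both pairs have law $\mathcal G_t\otimes\mathcal N(\bv 0,16\bv I)$, and the error of the level is
\begin{equation}\label{eq:two}
\sum_{i\le t}(c_i'-c_i)\bv a_i\bv a_i^T=\bv X-\bv X^\circ=\sum_{\text{active }i\le t}(g_i-g_i^\circ)\,c_i\bv a_i\bv a_i^T .
\end{equation}

\emph{Row count.} Since $c_t'=c_t(1+g_t-g_t^\circ)$, every level preserves expected weights. Along the direction of an active step, the density is Gaussian with inverse variance $(c_tl_t/\sigma_j)^2+1/16$. By part 2 of Lemma~\ref{lem:step}, $c'_t>0$ with conditional probability at most $c_tl_t/\sigma_j+1/4$. This bound holds trivially when $c_tl_t>\sigma_j$. So the probability $q_j$ that row $t$ leaves level $j$ with positive weight satisfies $q_j\le l_t/\sigma_j+q_{j+1}/4$. Iterating gives $q_0\le2l_t/\sigma$.

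\emph{Error.} Let $\bv E_j$ be \eqref{eq:two} multiplied on both sides by $\bv M_t^{-1/2}$, so that $\bv E=\sum_j\bv E_j$. Put $\theta_j=2^{-j/4}\theta/7$. These numbers sum to at most $\theta$. By the first expression in \eqref{eq:two}, $\bv y^T\bv E_j\bv y$ is a difference of two $\mathcal N(0,\sigma_j^2)$ variables. Its absolute value exceeds $\theta_j$ with probability at most $4\exp(-\theta_j^2/8\sigma_j^2)$. Summing over $j$ proves the first bound.

For the second, put $\bv V_i=\bv M_t^{-1/2}\bv a_i\bv a_i^T\bv M_t^{-1/2}$, and note that $\bv V_i^2\preceq l_i\bv V_i$ for $i\le t$. Suppose that $\norm{\bv E_k}_2\le\theta_k$ for all $k>j$. Then $\sum_{i\le t}c_i\bv V_i\preceq2\bv I$, and so
\[
\sum_{\text{active }i\le t}16c_i^2\bv V_i^2\preceq32\sigma_j\bv I .
\]
For symmetric $\bv B_i$ with $\norm{\sum_i\bv B_i^2}_2\le v$ and independent standard Gaussians $\xi_i$, one has $\Prb[\norm{\sum_i\xi_i\bv B_i}_2\ge a]\le2d\,e^{-a^2/2v}$ \cite{Tro}. Apply this to each of the two Gaussian series on the right of \eqref{eq:two}. It shows that $\norm{\bv E_j}_2>\theta_j$ has conditional probability at most $4d\exp(-\theta_j^2/256\sigma_j)$. Summing over the largest level at which this happens proves the second bound.
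\QED

\begin{corollary}
Let the edges of a simple unweighted graph on $d$ vertices arrive online, and let $\epsilon\le1/4$. There is a sampler that keeps $\Oh(d\log^2d/\epsilon)$ edges in expectation and, with probability $1-1/d$, preserves all effective resistances within $1\pm\Oh(\epsilon)$ at all times.
\end{corollary}
\Proof
We use the reduction of \cite{CGPSSW}. If $\epsilon<1/d$, keep every edge. Otherwise take $\lambda=\epsilon/d^2$, and let $\sigma$ be a small multiple of $\epsilon/\log d$. This gives the size bound. For vertices $a,b$ that are connected at time $t$, let $\bv y$ be the unit vector along $\bv M_t^{-1/2}(\bv e_a-\bv e_b)$. A union bound gives $\norm{\bv E}_2\le\sqrt\epsilon$ and $|\bv y^T\bv E\bv y|\le\epsilon$ for all times and pairs. Then
\[
|\bv y^T(\bv I+\bv E)^{-1}\bv y-1|\le|\bv y^T\bv E\bv y|+2\norm{\bv E}_2^2\le3\epsilon .
\]
So the forms $(\tS_t+\lambda\bv I)^{-1}$ and $\bv M_t^{-1}$ agree at $\bv e_a-\bv e_b$ within $1\pm3\epsilon$. The nonzero eigenvalues of $\bv S_t$ are at least $1/d^2$. Hence $\lambda\bv I\preceq\epsilon\bv S_t\preceq2\epsilon(\tS_t+\lambda\bv I)$ on the range of $\bv S_t$, which contains the range of $\tS_t$. Removing $\lambda\bv I$ therefore changes each form by a factor $1+\Oh(\epsilon)$.
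\QED

\section{Lossless Selection with Revisable Weights}\label{sec:lossless}

We now keep the decision to store a row permanent, but let the weights of stored rows be recomputed at any time. The dependence on $\epsilon$ then disappears. The rule below is a center-of-gravity method in the dual cone. It evaluates high-dimensional integrals, and we make no claim about its running time.

\begin{theorem}\label{thm:lossless}
Let $N=d(d+1)/2$ and $\norm{\bv A}_2^2\le K\delta$. A deterministic online rule keeps at most $3N\log(4+4K)$ rows and has the following property. At every time $t$, some nonnegative weighting of the rows kept so far satisfies $\norm{\tS_t-\bv S_t}_2\le\delta$.
\end{theorem}
\Proof
For a set $R$ of rows, let $\mathcal P_R$ be the cone of symmetric $\bv Y$ with $\bv a_i^T\bv Y\bv a_i\ge0$ for all $i\in R$. With $\norm\cdot_*$ the nuclear norm, define
\[
Z(R,\bv S)=\int_{\mathcal P_R}\exp\big(-\tr(\bv S\bv Y)-\delta\norm{\bv Y}_*\big)\,d\bv Y .
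\]
If $R$ is the set kept so far, we keep row $t$ exactly when $Z(R,\bv S_t)>Z(R,\bv S_{t-1})$. The potential starts finite, and a discarded row does not increase it.

We claim that a kept row multiplies the potential by at most $1-1/e$. The function $\psi(s)=Z(R,\bv S_{t-1}+s\bv a_t\bv a_t^T)$ is lower semicontinuous and has $\psi(1)>\psi(0)$. So it attains its minimum over $[0,1]$ at some $s^*<1$. Normalize the integrand at $s^*$ to a log-concave probability density, and let $\xi=\bv a_t^T\bv Y\bv a_t$. Log-concave laws have exponential moments near zero, so $\psi$ is differentiable at $s^*$ and $-\psi(s^*)\E\xi=\psi'(s^*)\ge0$. Gr\"unbaum's inequality states that a halfspace containing the mean of a log-concave density has probability at least $1/e$ \cite{LV}. Hence $\Prb[\xi\ge0]\le1-1/e$, and
\[
Z(R\cup\{t\},\bv S_t)\le Z(R\cup\{t\},\bv S_{t-1}+s^*\bv a_t\bv a_t^T)\le(1-1/e)\psi(s^*)\le(1-1/e)\psi(0).
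\]

Next we bound the total decrease. Let $P=\{\bv Y\succeq\bv 0:\tr\bv Y\le1\}$. Every $\mathcal P_R$ contains the positive semidefinite cone, so $Z(R,\bv S_n)\ge N!\operatorname{vol}(P)\,((1+K)\delta)^{-N}$. The nuclear unit ball lies in $P-P$, which has volume at most $4^N\operatorname{vol}(P)$ by the Rogers--Shephard inequality \cite{RS}. So $Z(\emptyset,\bv 0)\le N!\operatorname{vol}(P)\,(4/\delta)^N$. It follows that $(1-1/e)^{|R|}\ge(4+4K)^{-N}$, which gives the count.

Finally, suppose that no suitable weighting exists at time $t$. Separate the spectral norm ball of radius $\delta$ around $\bv S_t$ from the cone generated by the kept outer products. This gives $\bv Y\in\mathcal P_R$ with $\tr(\bv S_t\bv Y)+\delta\norm{\bv Y}_*<0$. After adding a small multiple of $\bv I$, we may take $\bv Y$ in the interior of $\mathcal P_R$. The integrand then exceeds $1$ on an open cone, so $Z(R,\bv S_t)=\infty$. This is a contradiction.
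\QED

\section{Matching Lower Bounds}\label{sec:lower}

A sampler cannot tell whether the stream is about to end. This remains true if $n$ is announced, since we can pad with zero rows. So a sampler that succeeds at the end with probability $1/2$ also succeeds at each fixed time with probability $1/2$.

Like the lower bound of \cite{CMP}, our first construction repeats a graph with growing weights. We let the weights grow much more slowly, and we use a Frobenius norm estimate of the kind in \cite{CKST}.

\Proofof{Theorem~\ref{thm:main} part 2}
Let
\[
\Delta=\min\big\{d-1,\ \lfloor2N/d\rfloor,\ \lfloor1/(256\epsilon^2)\rfloor\big\}\ge1,\qquad\mu=8\epsilon\sqrt\Delta\le1/2 .
\]
Let $H$ consist of $\lfloor d/(\Delta+1)\rfloor$ disjoint cliques of size $\Delta+1$. It has between $d\Delta/4$ and $N$ edges, and its Laplacian has norm at most $2\Delta$. Let $W$ be the span of the Laplacians of its edges.

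Put $\gamma_j=(1-\mu)^{-j}\delta/(2\epsilon\Delta)$. In phase $j=1,\dots,T$, send every edge of $H$ with weight $\gamma_j-\gamma_{j-1}$. Take the largest $T$ with $(1-\mu)^{-T}\le1+\kappa$. The stream is then admissible, and $T=\Omega(\log\kappa/\mu)$.

Let $\bv D_j$ be the error $\tS-\bv S$ after phase $j$. Call $j$ \emph{good} if the sampler is correct at that time. The index $0$ is good. For every good $j$,
\[
\norm{\bv D_j}_2\le2\epsilon\Delta(\gamma_j-\gamma_0)+\delta=2\epsilon\Delta\gamma_j .
\]
Let $i<j$ be good, and suppose that $q$ edges of $H$ are never kept in phases $i+1,\dots,j$. Each of them gives two off-diagonal entries of $\bv D_j-\bv D_i$ equal to $\gamma_j-\gamma_i\ge\mu\gamma_j$. Therefore
\[
2q\mu^2\gamma_j^2\le\norm{\bv D_j-\bv D_i}_F^2\le d\,(4\epsilon\Delta\gamma_j)^2,
\]
and so $q\le d\Delta/8$. Thus at least $d\Delta/8$ rows are kept between consecutive good indices. In expectation at least $T/2$ of the indices $1,\dots,T$ are good. The expected number of kept rows is at least
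\[
d\Delta T/16=\Omega\big(d\sqrt\Delta\,\log\kappa/\epsilon\big).
\]
This is $\Omega(m^*)$, because $\Delta=\Omega(\min\{N/d,1/\epsilon^2\})$.
\QED

An adversary who sees the weights can always play orthogonally to the current error, as in balancing games \cite{Spe}. This restores the Monte Carlo rate.

\begin{theorem}\label{thm:det}
Let $d\ge2$, $\epsilon\le1/16$ and $\kappa\ge2$. An adversary who sees past weights can generate a stream with $\epsilon\norm{\bv A}_2^2\le\kappa\delta$ such that every run that is correct at all times keeps $\Omega(d\log\kappa/\epsilon^2)$ rows. In particular, this bound holds for deterministic samplers on fixed streams.
\end{theorem}
\Proof
Treat $\lfloor d/2\rfloor$ disjoint coordinate planes one after another. Let $m=\lfloor1/(72\epsilon^2)\rfloor$. In each plane, phase $j=1,\dots,\lfloor\log_2(1+\kappa)\rfloor$ sends $m$ rows of squared norm $\tau_j/m$, where $\tau_j=2^{j-1}\delta/\epsilon$. After phase $j$ the trace in the plane is $2\tau_j-\delta/\epsilon$. So the bound on $\norm{\bv A}_2$ holds, and the error in the plane has norm at most $2\epsilon\tau_j$. The error accumulated during phase $j$ therefore has norm at most $3\epsilon\tau_j$.

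Let $\bv D$ be the traceless part of the $2\times2$ error accumulated so far in the current phase. Send the next row along a unit vector $\bv y$ with $\bv y^T\bv D\bv y=0$. The traceless part of $\bv y\bv y^T$ is orthogonal to $\bv D$ and has squared Frobenius norm $1/2$. At the end of the phase,
\[
\frac{\tau_j^2}{2m^2}\sum_{i\text{ in phase }j}(w_i-1)^2=\norm{\bv D}_F^2\le2(3\epsilon\tau_j)^2 .
\]
Each discarded row contributes $1$ to the sum. So at most $36\epsilon^2m^2\le m/2$ rows are discarded in each phase of each plane.
\QED

The next lemma shows that the count for \eqref{eq:each} is optimal. Its outer products are diagonal, so it also shows that Corollary~\ref{cor:cara} is optimal for the orthant.

\begin{lemma}\label{lem:counters}
Let $\epsilon\le1/16$ and $\kappa\ge2$. Suppose that, whenever $\epsilon\norm{\bv A}_2^2\le\kappa\delta$, a sampler satisfies \eqref{eq:each} with probability at least $1/2$ for each coordinate vector $\bv y$. Then it keeps $\Omega(d\log\kappa/\epsilon)$ rows in expectation on some such stream.
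\end{lemma}
\Proof
Put $\gamma_j=(1-3\epsilon)^{-j}\delta/\epsilon$. In phase $j$, send $\sqrt{\gamma_j-\gamma_{j-1}}\,\bv e_k$ for every $k$. The norm bound allows $\Omega(\log\kappa/\epsilon)$ phases. If \eqref{eq:each} holds for $\bv e_k$ after phases $i<j$, then the error in coordinate $k$ has changed by at most $2\epsilon\gamma_j<\gamma_j-\gamma_i$. So a row along $\bv e_k$ was kept in between. Sum over consecutive successes and over $k$, and take expectations.
\QED

Finally, Theorem~\ref{thm:lossless} is optimal once $K$ is a large enough polynomial in $d$.

\begin{theorem}
Let $d\ge2$ and $K\ge(6d)^4$. Suppose that, whenever $\norm{\bv A}_2^2\le K\delta$, an online rule has the property in Theorem~\ref{thm:lossless} at the end of the stream with probability at least $1/2$. Then it keeps $\Omega(d^2\log K)$ rows in expectation on some such stream.
\end{theorem}
\Proof
Let $I,J$ be disjoint sets of $h=\lfloor d/2\rfloor$ coordinates each. In phase $k=1,\dots,T$, send $\sqrt{2^k\delta}\,(\bv e_i+8^k\bv e_j)$ for all $(i,j)\in I\times J$. Then $\norm{\bv A}_F^2\le128^Td^2\delta$, so we may take $T=\lfloor\log_{128}(K/d^2)\rfloor=\Omega(\log K)$.

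Suppose that $\norm{\tS-\bv S}_2\le\delta$ for some weighting after phase $k$. Then $\sum_{i\in I}\tS_{ii}\le2^{k+1}h^2\delta$, and $\tS_{ij}\ge2^{k-1}8^k\delta$ for every pair $(i,j)$. Only the rows of that pair contribute to $\tS_{ij}$. If its row from phase $k$ was discarded, its earlier rows contribute at least $8^{1-k}\tS_{ij}\ge2^{k+2}\delta$ to $\tS_{ii}$. This can happen for at most $h^2/2$ pairs. So in every phase, with probability at least $1/2$, at least $h^2/2$ rows are kept.
\QED

\section{Future Work}

Our samplers store $d\times d$ matrices. For graphs it would be useful to reach the same row counts in nearly linear time and memory. The spectral bound in Theorem~\ref{thm:each} loses a factor $\log d$ in the row count, and we do not know whether one online sampler can be optimal for both guarantees at once. For revisable weights, we leave open an efficient rule and the exact tradeoff when $\epsilon>0$.

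\end{document}
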